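# A SHORT CONVERGENCE PROOF FOR ROW-ACTION MAXIMIZATION OF BURG'S ENTROPY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor, De Pierro and Iusem gave two row-action algorithms for maximizing Burg's entropy under linear inequalities. One is an underrelaxed Bregman algorithm. The other is a closed-form hybrid, for systems in which the nonzero entries of each row have the sign of its nonzero right-hand side. We prove convergence of both from one identity and a backward induction. As in their work, the rows are nonzero, the system has a positive solution, and the starting point is positive and generated by nonnegative multipliers. Instead of almost cyclic control and relaxation parameters bounded away from zero, the proof needs only that the parameters, taken in $(0,1]$, have an infinite sum on each row.

## 1. INTRODUCTION

Burg's entropy [2], used in spectral analysis and image reconstruction, is the function

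$$B(x)=\sum_{j=1}^n\log x_j,\qquad x>0. \tag{1}$$

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, we consider the problem

$$\max B(x)\quad\text{s.t.}\quad Ax\le b,\ x>0. \tag{2}$$

For large sparse systems it is attractive to use a row-action method, which reads one constraint per iteration.

Censor, De Pierro and Iusem [3] proved that two such methods converge to the solution of (2). For the first they adapt the analysis of Bregman's method developed in [1,4,6], and refer to [6] for most of the argument. They then show that the second is an instance of the first. A textbook account is in [5, Sections 6.3, 6.8, 6.9].

That line of proof begins with monotonicity of the dual values and boundedness of the iterates. It next shows that successive iterates become close. This allows a convergent subsequence to be followed through complete sweeps of the constraints, which gives feasibility and complementarity at cluster points. Convergence of the whole sequence comes last.

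More general theories of dual coordinate methods are due to Tseng and Bertsekas [10], Luo and Tseng [9] and Kiwiel [8]. The closest to this note is [8], which already allows a free order of the constraints; see also [7] for Dykstra's algorithm. The idea of confining the iterates near a cluster point is also not new. As I recall it, [8] does this forward in time, using the smallness of the steps and separate estimates for active and inactive constraints.

Our simplification is to prove convergence first, by arguing backward in time. The multiplier of each step agrees in sign with the slack of its constraint at the *end* of the step. If that end is near a cluster point, this sign alone bounds the distance from the cluster point to the *beginning* of the step. An induction then gives convergence, whatever the control and the relaxation parameters in $(0,1]$. It remains only to identify the limit of a convergent sequence, one row at a time.

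The proof therefore needs no preliminary estimate of $x^{k+1}-x^k$, no sweeps, no sufficient-decrease condition and no error bound. It does not use the theory of Bregman projections or the existence of optimal multipliers, and it assumes no result from the references. The identity (5) and Step 1 below are classical [1,4,6], and the reduction of the hybrid algorithm to the first algorithm is the strategy of [3]. The contribution is the backward induction of Step 2 and the shortening it permits.

## 2. BREGMAN'S DISTANCE AND THE DUAL VALUE

Let $a^i$ be the rows of $A$, and let $\sigma(y)=b-Ay$ be the vector of slacks at $y$. We assume throughout that

$$a^i\ne0\quad(1\le i\le m),\qquad F=\{x>0\mid Ax\le b\}\neq\emptyset. \tag{3}$$

The Bregman distance of $-B$ is

$$D(y,x)=\sum_{j=1}^n\psi(y_j/x_j),\qquad \psi(t)=t-1-\log t,\qquad x,y>0.$$

The function $\psi$ decreases strictly from $+\infty$ to $0$ on $(0,1]$ and increases strictly to $+\infty$ on $[1,\infty)$. So $D(y,x)>0$ unless $x=y$. For fixed $y$, the sets $\{x>0\mid D(y,x)\le\gamma\}$ are compact, and $D(y,x)\to0$ if and only if $x\to y$.

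Both algorithms generate vectors $x^k>0$ and $z^k\ge0$ that satisfy

$$1/x_j^k=(A^Tz^k)_j,\qquad 1\le j\le n. \tag{4}$$

The dual value of such a pair is $\Phi_k=B(x^k)+\langle b,z^k\rangle-n$. By (4), $\langle z^k,Ay\rangle=\sum_j y_j/x_j^k$, and hence

$$\Phi_k=B(y)+D(y,x^k)+\langle z^k,\sigma(y)\rangle\qquad\text{for every }y>0. \tag{5}$$

## 3. THE UNDERRELAXED BREGMAN ALGORITHM

Iteration $k$ uses a row $i=i(k)$ and a relaxation parameter $\alpha_k\in(0,1]$. Put $u_j=a_j^ix_j^k$ and

$$g_k(s)=\sum_{j=1}^n\frac{u_j}{1-u_js},\qquad s\in J_k=\{s\mid u_js<1\text{ for all }j\}.$$

The set $J_k$ is an open interval containing $0$, and $g_k'>0$ on it. Also $g_k(0)=\langle a^i,x^k\rangle$ and

$$g_k(s)-g_k(0)=s\sum_{j=1}^n\frac{u_j^2}{1-u_js}. \tag{6}$$

**Algorithm 1** [3].

*Initialization.* Take $z^0\ge0$ with $A^Tz^0>0$, and define $x^0$ by (4).

*Iterative step.* Let $\beta_k$ be the solution in $J_k$ of

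$$g_k(s)-g_k(0)=\alpha_k\,\sigma_i(x^k), \tag{7}$$

or $+\infty$ if there is none. With $e^i$ the $i$-th unit vector, set

$$c_k=\min\{z_i^k,\beta_k\},\qquad x_j^{k+1}=\frac{x_j^k}{1-u_jc_k},\qquad z^{k+1}=z^k-c_ke^i. \tag{8}$$

We check that this is well defined. The function $g_k$ is unbounded at a finite end of $J_k$ and tends to $0$ at an infinite end. Its range is thus $(0,\infty)$ if $a^i\ge0$, $(-\infty,0)$ if $a^i\le0$, and $\mathbb R$ otherwise. Equation (7) asks for a value between $g_k(0)$ and $b_i$. Since $F\ne\emptyset$, it can be unsolvable only if $a^i\le0$ and $b_i\ge0$. In that case $\sigma_i>0$ on the whole positive orthant and $J_k\supset[0,\infty)$. The convention $\beta_k=+\infty$ covers these redundant rows, which [3] does not discuss.

In all cases $c_k$ is finite and lies between $0$ and $\beta_k$, so $c_k\in J_k$. Therefore $x^{k+1}>0$ and $z^{k+1}\ge0$. Since $1/x_j^{k+1}=1/x_j^k-c_ka_j^i$, relation (4) is preserved.

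By monotonicity of $g_k$, the number $\beta_k$ has the sign of $\sigma_i(x^k)$, and $\langle a^i,x^{k+1}\rangle=g_k(c_k)$ lies between $g_k(0)$ and $b_i$. Hence

$$c_k\,\sigma_i(x^{k+1})\ge0. \tag{9}$$

Call the step *clipped* if $c_k<\beta_k$. Then $\beta_k>z_i^k\ge0$, so

$$z_i^{k+1}=0\quad\text{and}\quad\sigma_i(x^k)>0. \tag{10}$$

For an unclipped step, (6) and (7) give

$$\alpha_k\,\sigma_i(x^k)=c_k\sum_{j=1}^n(a_j^i)^2x_j^kx_j^{k+1}. \tag{11}$$

*Remark.* The condition $A^Tz^0>0$ only says that $x^0$ is in the domain of $B$, as [3, (13)] requires. Besides (3), the authors of [3] assume that $x\ge0$ and $Ax\le0$ imply $x=0$. This guarantees that such a $z^0$ exists (Ville's theorem of the alternative), and we have no other use for it. Indeed, let $y$ minimize $\|(Ay)_+\|^2$ over the unit simplex and put $z^0=(Ay)_+\ne0$. First-order optimality gives $(A^Tz^0)_j\ge\langle A^Tz^0,y\rangle=\|z^0\|^2>0$.

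## 4. CONVERGENCE ANALYSIS FOR ALGORITHM 1

Write $K_i=\{k\mid i(k)=i\}$.

**Theorem 1.** *Assume (3), and let $\{x^k\}$ be generated by Algorithm 1 with any control $\{i(k)\}$ and any $\alpha_k\in(0,1]$.*

*(a) The sequence $\{x^k\}$ converges to a point $x^*>0$.*

*(b) If $\sum_{k\in K_i}\alpha_k=\infty$ for every $i$, then $x^*$ is the unique solution of (2).*

The hypotheses of [3], almost cyclic control and $\alpha_k\ge\varepsilon>0$, imply the condition in (b).

**Proof.** Subtracting two consecutive instances of (5) gives, for every $y>0$,

$$\Phi_k-\Phi_{k+1}=D(y,x^k)-D(y,x^{k+1})+c_k\,\sigma_{i(k)}(y). \tag{12}$$

*Step 1: there is a cluster point.* By (12) with $y=x^{k+1}$ and (9), and by (5) with $y\in F$,

$$\Phi_k-\Phi_{k+1}\ge c_k\,\sigma_{i(k)}(x^{k+1})\ge0, \tag{13}$$

$$\Phi_k\ge B(y)+D(y,x^k)\qquad(y\in F). \tag{14}$$

So $\Phi_k$ decreases to a finite limit $\Phi_\infty$, and $D(y,x^k)$ is bounded for a fixed $y\in F$. Hence $\{x^k\}$ has a cluster point $x^*>0$.

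*Step 2: the sequence converges.* Put $d_k=D(x^*,x^k)$. Choose $\delta>0$ so small that each nonzero component of $\sigma(x^*)$ keeps its strict sign at all $x$ with $D(x^*,x)<2\delta$. If $d_{k+1}<2\delta$, then (9) gives $c_k\,\sigma_{i(k)}(x^*)\ge0$. By (12) with $y=x^*$,

$$d_{k+1}<2\delta\quad\Longrightarrow\quad d_k\le d_{k+1}+\Phi_k-\Phi_{k+1}. \tag{15}$$

Fix $N$ with $\Phi_N-\Phi_\infty<\delta$, and take any $\ell>N$ with $d_\ell<\delta$. Then

$$d_k\le d_\ell+\Phi_k-\Phi_\ell\qquad\text{for }k=\ell,\ell-1,\dots,N.$$

This follows by backward induction: the right-hand side is always less than $2\delta$, so (15) applies at each stage. Letting $\ell\to\infty$ along a subsequence with $d_\ell\to0$, we get $d_k\le\Phi_k-\Phi_\infty$ for all $k\ge N$. Thus $x^k\to x^*$, which is (a).

*Step 3: the limit is optimal.* Let $i$ be a row with $\sigma_i(x^*)\ne0$. Summing (13) and using $\sigma_i(x^k)\to\sigma_i(x^*)$ gives $\sum_{k\in K_i}|c_k|<\infty$. In particular $z_i^k$ converges. By (11), $\alpha_k=O(|c_k|)$ on the unclipped steps in $K_i$. Since $\sum_{k\in K_i}\alpha_k=\infty$, infinitely many steps in $K_i$ are clipped. So (10) yields $\sigma_i(x^*)>0$ and $z_i^k\to0$.

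It follows that $x^*\in F$ and $\langle z^k,\sigma(x^*)\rangle\to0$. By (5) with $y=x^*$, we have $\Phi_\infty=B(x^*)$. Passing to the limit in (14),

$$B(x^*)\ge B(y)+D(y,x^*)\qquad\text{for all }y\in F.$$

Hence $x^*$ is the unique solution of (2). ∎

## 5. THE HYBRID ALGORITHM

The second method of [3] avoids solving (7). It applies when

$$b_i\ne0\quad\text{and}\quad a_j^ib_i\ge0\qquad\text{for all }i,j. \tag{16}$$

The condition $b_i\ne0$ is implicit in [3], where the step is obtained by dividing by $b_i$.

**Algorithm 2** [3]. Initialize as in Algorithm 1. At iteration $k$, take $\lambda_k\in(0,1]$, let $q$ be an index that maximizes $|u_j|$, and apply (8) with

$$\beta_k=\frac{\lambda_k(1-\rho_k)}{u_q},\qquad \rho_k=\frac{\langle a^i,x^k\rangle}{b_i}. \tag{17}$$

The number $1/u_q$ is the finite endpoint of $J_k$, denoted $\theta_k$ in [3].

## 6. CONVERGENCE ANALYSIS FOR ALGORITHM 2

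**Proposition 1.** *Under (3) and (16), each step of Algorithm 2 is a step of Algorithm 1 with*

$$0<\frac{\lambda_k}{n}\min\{1,\rho_k\}\le\alpha_k\le1.$$

**Proof.** Put $v_j=u_j/b_i\ge0$ and $w_j=\lambda_ku_j/u_q\in[0,1]$. Then $\sum_jv_j=\rho_k>0$, and

$$1-u_j\beta_k=(1-w_j)+w_j\rho_k>0,$$

so $\beta_k\in J_k$. Since $\sigma_i(x^k)=b_i(1-\rho_k)$, formula (6) shows that $\beta_k$ solves (7) with

$$\alpha_k=\sum_{j=1}^n\frac{v_jw_j}{(1-w_j)+w_j\rho_k}.$$

The $j$-th term is at most $v_j/\rho_k$, so $\alpha_k\le1$. In the $q$-th term, $v_q\ge\rho_k/n$, $w_q=\lambda_k$, and the denominator is at most $\max\{1,\rho_k\}$. This gives the lower bound. ∎

**Theorem 2.** *Assume (3) and (16). If $\lambda_k\in(0,1]$ and $\sum_{k\in K_i}\lambda_k=\infty$ for every $i$, then the sequence $\{x^k\}$ generated by Algorithm 2 converges to the unique solution of (2).*

**Proof.** By Proposition 1 and Theorem 1(a), $x^k\to x^*>0$. Each of the numbers $\langle a^i,x^*\rangle/b_i$ is positive, so $\inf_k\rho_k>0$. Thus $\alpha_k$ is at least a fixed positive multiple of $\lambda_k$, and Theorem 1(b) applies. ∎

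This contains the case treated in [3], namely almost cyclic control and $\lambda_k\ge\eta>0$. (Formula (58) there reads $0\le\eta$, but its proof divides by $\eta$.)

## 7. THE CASE OF EQUALITY CONSTRAINTS

For the constraints $Ax=b$, Algorithms 1′ and 2′ of [3] start from any $x^0>0$ and update $x^k$ by (8) with $c_k=\beta_k$. Their limit depends on $x^0$. For example, with the single constraint $x_1+x_2=2$, they never leave $x^0=(1/2,3/2)$, although the maximizer of $B$ is $(1,1)$. So the initialization in [3, Section 7] needs a restriction, which the next theorem supplies.

**Theorem 3.** *Suppose that the rows of $A$ are nonzero and $E=\{x>0\mid Ax=b\}\ne\emptyset$. For Algorithm 2′ assume also (16). Let the relaxation parameters lie in $(0,1]$ and have an infinite sum on each $K_i$. Put $p_j=1/x_j^0$. Then Algorithms 1′ and 2′ converge to the unique maximizer of $B(x)-\langle p,x\rangle$ on $E$. If $p$ is in the range of $A^T$, this is the maximizer of $B$ on $E$.*

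**Proof.** Since $E\neq\emptyset$, the range of $g_k$ contains $b_{i(k)}$, so $\beta_k$ is finite. Define $z^0=0$ and $z^{k+1}=z^k-c_ke^{i(k)}$, with no sign restriction. Then $1/x_j^k=p_j+(A^Tz^k)_j$, so (5) holds with $B(y)-\langle p,y\rangle$ in place of $B(y)$. The same is true of (14) for $y\in E$, because $\sigma(y)=0$ there.

Steps 1 and 2 are otherwise unchanged. No step is clipped, so the first paragraph of Step 3 forces $\sigma(x^*)=0$, and the second gives optimality and uniqueness. The arguments of Section 6 carry this over to Algorithm 2′. Finally, if $p$ is in the range of $A^T$, then $\langle p,x\rangle$ is constant on $E$. ∎
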